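# Universally Conservative Estimators of the Variance of K-Fold Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance matrix of K-fold cross-validation errors has three eigenvalues. Two of them, $\lambda_1$ and $\lambda_2$, have unbiased estimators. The third gives the variance of cross-validation and has none. We ask whether the first two limit the third. We determine exactly which covariance matrices a learning algorithm can produce, and find that $\sqrt{\lambda_3}\le K\sqrt{\lambda_1}+(K-1)\sqrt{\lambda_2}$ always holds. This gives variance estimators that are never biased downward, whatever the algorithm and the distribution. With a single run, the guarantee costs a factor $2K-1$ in standard error, and no function of the errors does better. For $3\le K<n$, one extra fit yields pseudo-values whose variance keeps the guarantee and is unbiased precisely when the loss is additive in the examples. With two crossed runs, additivity of the prediction error alone suffices for unbiasedness, however unstable the predictions are.

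**Keywords:** cross-validation, variance estimators, pseudo-values, Efron–Stein inequality, comparison of algorithms

## 1. Introduction

A trained model is judged by its prediction error (PE). A learning algorithm is judged by the expectation of this error over training sets (EPE). K-fold cross-validation is unbiased for EPE at the training size it uses, so its variance $\theta$ measures how well it assesses the algorithm.

Bengio and Grandvalet (2004) showed that $\theta$ has no universally unbiased estimator. They also gave a region containing the covariances of the errors. Within that region, $\theta$ can be arbitrarily large while the estimable eigenvalues stay fixed. This suggests that the dispersion of the errors cannot even bound $\theta$. We show that it can, because much of the region is reached by no algorithm.

Earlier estimators of $\theta$ need assumptions. The conservative estimator of Nadeau and Bengio (2003), designed for random splits, relies on the variance decreasing with the training size. The unbiased estimator of Fuchs et al. (2013) trains on less than half of the data. The consistent estimator of Austern and Zhou (2020) requires stability and a growing number of refits.

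More is known about a different quantity, the deviation of cross-validation from the average PE of the $K$ fitted models (Bayle et al., 2020). Pintelas (2026) and Du et al. (2026) bound its mean square sharply for all symmetric algorithms. For the same target, the preprint *One More Fit* (2026) proves a lower bound on variance estimation without refitting, and removes overestimation by scoring some examples with one extra fit. That device, and the contrast between $K$ and $K+1$ fits, appear there before us.

This target leaves out the variability of the fitted models' own PE. If the loss depends on the training set alone, the deviation is zero while $\theta$ is arbitrary. Our task is to control that variability, including the part shared by all folds. Our model is the result of Efron and Stein (1981) on Tukey's pseudo-values. Applied directly, it would require rerunning cross-validation on reduced samples, and it would bound the variance at the reduced size. Our bounds concern the statistic actually reported.

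Sections 2 and 3 set up the covariances, and Section 4 finds their attainable values. Sections 5–7 treat one run, extra fits and two crossed runs. Sections 8 and 9 give examples and special cases.

## 2. General Framework

### 2.1 Learning Problems

Let $z_1,\dots,z_n$ be independent with law $P$. The indices are split into folds $T_1,\dots,T_K$ of size $m=n/K$, with $K,m\ge2$. The training set $D_k$ is the complement of $T_k$. We write
$$N=n-m,\qquad M=n-2m$$
for the size of a training set and for the overlap of two of them.

Let $h(D;z)$ be the loss at $z$ of the model trained on a set $D$ of $N$ examples, or the difference between the losses of two algorithms. We assume only that $h$ is real-valued, symmetric in the examples of $D$, and square integrable. We call any such pair $(h,P)$ a *problem*. Then $\mathrm{PE}(D)=E[h(D;z)\mid D]$, and $\mu=E[h]$ is the EPE.

The errors are $e_i=h(D_k;z_i)$ for $i\in T_k$. Their fold means are $\bar e_k$, their overall mean is $\hat\mu$, and $\theta=\mathrm{Var}[\hat\mu]$.

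An *estimator* is a measurable function of the observed test errors. It is *conservative* if, for every problem, it is integrable and its expectation is at least $\theta$.

### 2.2 The Three Eigenvalues

Let $\sigma^2$ be the variance of an error, $\omega$ the covariance within a fold, and $\gamma$ the covariance between folds. By Lemma 7 of Bengio and Grandvalet (2004), the covariance matrix of $\mathbf e=(e_i)$ has eigenvalues
$$\lambda_1=\sigma^2-\omega,\qquad \lambda_2=\lambda_1+m(\omega-\gamma),\qquad \lambda_3=\lambda_1+m\omega+N\gamma=n\theta. \tag{1}$$
The eigenspaces are the contrasts within folds, the contrasts between folds, and the constants. Hence
$$\hat\lambda_1=\frac1{n-K}\sum_k\sum_{i\in T_k}(e_i-\bar e_k)^2,\qquad \hat\lambda_2=\frac m{K-1}\sum_k(\bar e_k-\hat\mu)^2$$
are unbiased. Eliminating $\gamma$ from (1) gives
$$n\theta=K\lambda_1-(K-1)\lambda_2+n\omega. \tag{2}$$

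## 3. Structure of the Covariances

We use the decomposition of Hoeffding (1948), as O'Connell and Speiser (2026) do in their variance identity. Nothing in this section is claimed as new. Write
$$h(D;z)=\mu+\sum_{r=1}^{N+1}\Big(\sum_{S\subseteq D,\,|S|=r}a_r(z_S)+\sum_{S\subseteq D,\,|S|=r-1}b_r(z_S;z)\Big).$$
Each kernel is symmetric in its training arguments and has mean zero in every argument separately. We set $a_{N+1}=0$. Norms and inner products are those of $L^2(P^r)$.

For $r\ge2$, let $b_r^*$ be $b_r$ with its test argument and first training argument exchanged, and put $\tau_r=\langle b_r,b_r^*\rangle$. Put $\tau_1=0$. We take $\binom xj=0$ unless $0\le j\le x$.

**Lemma 1** *Let the training sets $D$ and $D'$ share $x$ examples, and let $i\notin D$ and $j\notin D'$. The covariance of $h(D;z_i)$ and $h(D';z_j)$ is*
$$\sum_r\Big[\tbinom xr\|a_r\|^2+(1_{i\in D'}+1_{j\in D})\tbinom x{r-1}\langle a_r,b_r\rangle+1_{i\in D'}1_{j\in D}\tbinom x{r-2}\tau_r+1_{i=j}\tbinom x{r-1}\|b_r\|^2\Big].$$

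**Proof** Two terms of the expansions are orthogonal unless they involve the same examples. Every example that is a training argument of both terms must lie in $D\cap D'$. The four summands count the cases in which neither term has a test argument, exactly one has, both have and the test examples differ, and both have the same test example. Q.E.D.

**Corollary 2** *For every problem,*
$$\omega=\sum_r\tbinom Nr\|a_r\|^2=\mathrm{Var}[\mathrm{PE}(D)],\qquad \lambda_1=\sum_r\tbinom N{r-1}\|b_r\|^2,$$
$$\gamma=\sum_r\Big[\tbinom Mr\|a_r\|^2+2\tbinom M{r-1}\langle a_r,b_r\rangle+\tbinom M{r-2}\tau_r\Big].$$

Let $\omega^\circ$ and $\lambda^\circ$ be the parts of the first two sums with $r\ge2$. They have simple meanings:

1. $\omega^\circ$ is the variance of PE that is not explained by a sum of effects of single training examples.
2. $\lambda^\circ$ is the variance of the interaction between the training set and the test example. It measures the instability of the losses.

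A problem is *additive* if $\omega^\circ=\lambda^\circ=0$. In that case, with $\psi=b_1+Na_1$,
$$\lambda_1=\|b_1\|^2,\qquad \lambda_2=\|b_1-ma_1\|^2,\qquad \lambda_3=\|\psi\|^2=\|Kb_1-(K-1)(b_1-ma_1)\|^2. \tag{3}$$

## 4. Attainable Values for ω and γ

**Theorem 3** *The triples $(\omega,\lambda_1,\gamma)$ attained by problems form the convex cone generated by $(0,N,-1)$ and the vectors*
$$\mathbf v_r(x,y)=\Big(\tbinom Nrx^2,\ \tbinom N{r-1}y^2,\ \tbinom Mrx^2+2\tbinom M{r-1}xy+\tbinom M{r-2}y^2\Big),$$
*where $1\le r\le N+1$ and $x,y\in\mathbb R$.*

**Proof** Let $z$ be standard normal, and let $a_r$ and $b_r$ be $x$ and $y$ times the product of their arguments. This attains $\mathbf v_r(x,y)$. For standard normal $z=(\xi,\eta)$ in $\mathbb R^2$, the kernel $b_2(z';z)=(\xi'\eta-\eta'\xi)/\sqrt2$ attains $(0,N,-1)$. Rescaling a loss rescales its triple, and adding losses that use independent coordinates adds their triples. So the whole cone is attained.

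Conversely, fix $r$ and write $b_r=\bar b+\delta$, where $\bar b$ is the average of $b_r$ over all permutations of its arguments. For $r=1$ we have $\delta=0$. Otherwise $\delta$ and $\delta^*$ are orthogonal to every symmetric function. So the contribution of order $r$ is that of the kernels $(a_r,\bar b)$ plus that of $(0,\delta)$.

By the Cauchy–Schwarz inequality, the first is a convex combination of the two vectors $\mathbf v_r(\|a_r\|,\pm\|\bar b\|)$. The second is a triple $(0,\lambda,g)$ with $g\le\binom M{r-2}\|\delta\|^2$. It is itself the triple of a problem, so $\lambda+Ng\ge0$ by (1). It therefore lies on the segment between $\frac\lambda N(0,N,-1)$ and $\mathbf v_r(0,\|\delta\|)$. Q.E.D.

On the face $\omega=0$, the upper limit for $\gamma$ is the sharp constant of Pintelas (2026) and Du et al. (2026). On the face $\omega=\sigma^2$, Lemma 8 of Bengio and Grandvalet (2004) allows $-\frac1{K-1}\le\gamma/\sigma^2\le1$, whereas the true range is $0\le\gamma/\sigma^2\le\frac{K-2}{K-1}$. The folds can therefore never move entirely together. The next theorem quantifies this over the whole region.

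**Theorem 4** *For every problem,*
$$\theta\le\theta^+:=\frac1n\Big(K\sqrt{\lambda_1}+(K-1)\sqrt{\lambda_2}\Big)^2 .$$
*For all $\lambda_1,\lambda_2\ge0$, equality holds for some additive problem with Gaussian errors.*

**Proof** As a function of $(\omega,\lambda_1,\gamma)$, $\theta$ is linear, while $\theta^+$ is concave and homogeneous. So it is enough to check the generators. For $(0,N,-1)$ we have $\theta=0$. For $\mathbf v_r(x,y)$, the eigenvalue
$$\lambda_2(x,y)=m\Big[\tbinom Nr-\tbinom Mr\Big]x^2-2m\tbinom M{r-1}xy+\Big[\tbinom N{r-1}-m\tbinom M{r-2}\Big]y^2$$
is a nonnegative quadratic form, so its square root is a seminorm. Clearly $\lambda_2(0,y)\le\lambda_1$. Since $\binom Mr\le\frac MN\binom Nr$, we also have $\lambda_2(x,0)\ge m\omega/(K-1)$. The triangle inequality gives
$$\sqrt{m\omega/(K-1)}\le\sqrt{\lambda_2(x,0)}\le\sqrt{\lambda_2}+\sqrt{\lambda_1}.$$
Substituting this bound on $\omega$ in (2) yields $\theta\le\theta^+$.

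For equality, let $z$ be standard normal in $\mathbb R^2$ and let $a_1,b_1$ be linear. In (3), take $b_1$ and $b_1-ma_1$ with the prescribed norms and opposite directions. Q.E.D.

## 5. A Single Run Costs a Factor 2K − 1

By the Cauchy–Schwarz inequality and Theorem 4, for each $0<w<1$ the estimator
$$\hat\theta_w=\frac1n\Big(\frac{K^2}{w}\hat\lambda_1+\frac{(K-1)^2}{1-w}\hat\lambda_2\Big)$$
is conservative. For given $\lambda_1,\lambda_2>0$, one choice of $w$ makes its expectation equal to $\theta^+$. For independent errors, that choice is $w=K/(2K-1)$, and the expectation is $(2K-1)^2\theta$. This is the best possible, even among estimators that are not quadratic.

**Theorem 5** *Let $f(\mathbf e)$ be a conservative estimator. For every problem with Gaussian $\mathbf e$,*
$$\sup_{t\in\mathbb R}E[f(\mathbf e+t\mathbf 1)]\ge\theta^+ .$$
*In particular, for independent $\mathcal N(\mu,1)$ errors, $\sup_\mu E[f]/\theta\ge(2K-1)^2$. Moreover, no function of $\mathbf e$ has its expectation within a constant factor of $\theta$ for all problems.*

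**Proof** Theorem 4 provides a Gaussian problem with the same $\mu,\lambda_1,\lambda_2$ and with variance $\theta^+$. Its error vector has the law of $\mathbf e+G\mathbf 1$, where $G\sim\mathcal N(0,\theta^+-\theta)$ is independent of $\mathbf e$. Hence $E[f(\mathbf e+G\mathbf 1)]\ge\theta^+$, and conditioning on $G$ proves the inequality.

If $E[f]$ were always within a constant factor of $\theta$, a multiple of $f$ would be conservative. Take a Gaussian additive problem with $b_1=-Na_1\ne0$. All its translates have $\theta=0<\theta^+$, which contradicts the inequality. Q.E.D.

Equation (3) explains the obstruction. One run reveals the lengths of two vectors, but $\theta$ also depends on the angle between them.

## 6. Pseudo-Values Remove the Factor

Choose $q\ge2$ folds, say $T_1,\dots,T_q$. Choose $R\ge1$ disjoint sets $T'_1,\dots,T'_R$ of size $m$, each of which meets each chosen fold in exactly $c\ge1$ examples. Train on the complement $D'_s$ of $T'_s$, and let $e'_i=h(D'_s;z_i)$ for $i\in T'_s$. Each chosen fold now contains $p=Rc$ examples that have been scored twice. Note that $c\le m/2$ and $p\le m$.

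Such a design exists with $R=1$ whenever $K\ge3$. If $K$ divides $m$, take $q=K$ and $c=m/K$. Otherwise take $q=\min(K-1,m)$ and $c=\lfloor m/q\rfloor$, and complete $T'_1$ from the last fold.

Let $d_k$ be the mean of $e_i-e'_i$ over the twice-scored examples of $T_k$. Define
$$J_k=\bar e_k-Kd_k,\qquad \hat\theta=\frac1{K(q-1)}\sum_{k=1}^q(J_k-\bar J)^2, \tag{4}$$
where $\bar J$ is the mean of the *pseudo-values* $J_1,\dots,J_q$. The estimate $\hat\mu$ is unchanged.

**Lemma 6** *For an additive problem, let $\bar\psi_k$ be the mean of $\psi$ over $T_k$. Then $\hat\mu-\mu=\frac1K\sum_{k=1}^K\bar\psi_k$, and $J_k-\bar\psi_k$ does not depend on $k$.*

**Proof** Here $e_i=\mathrm{PE}(D_k)+b_1(z_i)$. Let $\bar a_k$ and $\bar b_k$ be the means of $a_1$ and $b_1$ over $T_k$. Then $\mathrm{PE}(D_k)=\mu+m\sum_{j\ne k}\bar a_j$, which gives the first claim. Up to terms free of $k$, we have $\bar e_k=\bar b_k-m\bar a_k$ and $d_k=-m\bar a_k$. So, up to such terms, $J_k=\bar b_k+N\bar a_k$. Q.E.D.

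We now compute the bias for an arbitrary problem. Let $\ell=M+c$, which is the overlap of $D_k$ and $D'_s$ for $k\le q$. Put
$$u=\sum_r\Big[\tbinom\ell{r-1}\langle a_r,b_r\rangle+\tbinom\ell{r-2}\tau_r\Big],\qquad v=\sum_r\Big[\tbinom\ell{r-1}\|b_r\|^2+c\tbinom\ell{r-2}\tau_r\Big].$$

**Lemma 7** *For every problem,*
$$E[\hat\theta]-\theta=(K-1)\Big[\frac MN\omega-\gamma+2u+\frac2m(\lambda_1-v)\Big]+2K\Big(\frac1p-\frac1m\Big)(\lambda_1-v). \tag{5}$$

**Proof** By symmetry, $KE[\hat\theta]=\frac12\mathrm{Var}[J_1-J_2]$. Let $U=\bar e_1-\bar e_2$. Let $V$ be the mean of $e_i$ over the twice-scored examples of $T_1$, minus the same mean for $T_2$. Define $W$ likewise from the $e'_i$. Then
$$J_1-J_2=-(K-1)U-K(V-U)+KW.$$

The variable $U$ is a contrast between folds, and $V-U$ is a contrast within folds. So they are uncorrelated, with variances $2\lambda_2/m$ and $2\lambda_1(\frac1p-\frac1m)$. Similarly, $W$ is a sum of contrasts within the disjoint sets $T'_s$, so $\mathrm{Var}[W]=2\lambda_1/p$.

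For $i\in T_1$, Lemma 1 gives
$$\mathrm{Cov}\Big(e_i,\sum_{j\in T'_s\cap T_1}e'_j-\sum_{j\in T'_s\cap T_2}e'_j\Big)=-cu+1_{i\in T'_s}\,v.$$
For $i\in T_2$ the sign is reversed. Hence $\mathrm{Cov}(U,W)=2(v/m-u)$ and $\mathrm{Cov}(V,W)=2(v/p-u)$. Collecting terms,
$$KE[\hat\theta]=\frac{(K-1)^2\lambda_2+K^2\lambda_1}m-2K(K-1)\Big(\frac vm-u\Big)+2K^2\Big(\frac1p-\frac1m\Big)(\lambda_1-v).$$
Subtract $K\theta$ using (2), substitute $\lambda_2=\lambda_1+m(\omega-\gamma)$, and divide by $K$. Q.E.D.

By Corollary 2, the square bracket in (5) equals $\sum_rQ_r$, where
$$Q_r=\alpha_r\|a_r\|^2+2\beta_r\langle a_r,b_r\rangle+\kappa_r\|b_r\|^2+\nu_r\tau_r$$
and
$$\alpha_r=\tfrac MN\tbinom Nr-\tbinom Mr,\qquad \beta_r=\tbinom\ell{r-1}-\tbinom M{r-1},$$
$$\kappa_r=\tfrac2m\Big[\tbinom N{r-1}-\tbinom\ell{r-1}\Big],\qquad \nu_r=2\big(1-\tfrac cm\big)\tbinom\ell{r-2}-\tbinom M{r-2}.$$
All four coefficients vanish for $r=1$. For $r\ge2$, the terms $\langle a_r,b_r\rangle$ and $\tau_r$ may be negative. The next lemma shows that they cannot outweigh the squares.

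**Lemma 8** *Let $K\ge3$ and $2\le r\le N+1$. Then $\kappa_r>0$, $\kappa_r\ge\binom\ell{r-2}$ and $0\le\nu_r\le\kappa_r$. If $r\le N$, then also $\alpha_r\kappa_r>\beta_r^2$.*

**Proof** The function $g(x)=\binom x{r-2}$ is nondecreasing and convex on the nonnegative integers. By Pascal's rule,
$$\beta_r=\sum_{x=M}^{\ell-1}g(x),\qquad \kappa_r=\frac2m\sum_{x=\ell}^{N-1}g(x),\qquad \alpha_r=\frac Mr\Delta,\quad\text{where }\Delta=\sum_{x=M-1}^{N-2}g(x).$$
Thus $\kappa_r\ge2(1-c/m)g(\ell)\ge g(\ell)\ge g(M)$. Together with $g(N-1)\ge1$, this proves the first three claims.

Let $r\le N$. Then $\alpha_r>0$, so we may assume $\beta_r>0$, which implies $r-1\le\ell$. Splitting $r\beta_r$ as $(r-1)\beta_r+\beta_r$ gives
$$r\beta_r<(r-1)\tbinom\ell{r-1}+c\,g(\ell)=(\ell+c-r+2)\,g(\ell)\le(N-r+2)\kappa_r .$$
The first inequality is strict because $\beta_2=c<\ell$, and because $g(\ell-1)<g(\ell)$ for $r\ge3$. It now suffices to show that $M\Delta\ge(N-r+2)\beta_r$. Note that $2M\ge N$, since $K\ge3$.

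- If $m\ge3$, then $\ell\le N-2$. Convexity gives $g(M-1)+g(\ell)\ge2\beta_r/c$, and $g(x)\ge\beta_r/c$ for $x>\ell$. So $\Delta\ge m\beta_r/c\ge2\beta_r$.
- If $m=2$, then $\beta_r=g(M)$, and $M\Delta=Mg(M-1)+Mg(M)=(2M-r+2)\beta_r$.

In both cases the required inequality follows. Q.E.D.

**Theorem 9** *Let $K\ge3$. For every problem, the estimator (4) satisfies*
$$0\le E[\hat\theta]-\theta\le2K\omega^\circ+6K\lambda^\circ/p .$$
*It is unbiased if and only if the problem is additive.*

**Proof** For $r\ge2$, let $b^\pm=(b_r\pm b_r^*)/2$. These two functions are orthogonal, and $b^-$ is orthogonal to $a_r$. Therefore
$$Q_r=\alpha_r\|a_r\|^2+2\beta_r\langle a_r,b^+\rangle+(\kappa_r+\nu_r)\|b^+\|^2+(\kappa_r-\nu_r)\|b^-\|^2,$$
which is nonnegative by Lemma 8. Next,
$$\lambda_1-v=\sum_{r\ge2}\Big[\tfrac m2\kappa_r\|b_r\|^2-c\tbinom\ell{r-2}\tau_r\Big].$$
This lies in $[0,2\lambda^\circ]$, because $|\tau_r|\le\|b_r\|^2$ and $c\binom\ell{r-2}\le\frac m2\kappa_r\le\binom N{r-1}$. So (5) is nonnegative.

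Lemma 8 also gives $Q_r\le2\alpha_r\|a_r\|^2+3\kappa_r\|b_r\|^2$. Hence $\sum_rQ_r\le2\omega^\circ+6\lambda^\circ/m$, and the upper bound follows. In particular, the bias vanishes for additive problems.

Conversely, suppose that the bias vanishes. Then every $Q_r$ is zero, so $a_r=0$ and $b^+=0$ for all $r\ge2$. For $r=2$ we have $\kappa_2-\nu_2=1$, so $b^-=0$ as well. For $r\ge3$, the kernel $b_r$ is unchanged by exchanging two training arguments, and changes sign when a training argument is exchanged with the test argument. An exchange of the first kind is a product of three of the second kind, so $b_r=0$. Q.E.D.

**Corollary 10** *Fix $K\ge3$ and $q$. Let $n\to\infty$ along a sequence of problems with $\theta>0$.*

1. *Suppose that $p/m$ is bounded away from zero, that $\omega^\circ+\lambda^\circ/n=o(\theta)$, and that the variables $\psi(z_i)/(\|\psi\|\sqrt n)$ satisfy Lindeberg's condition. Then $E[\hat\theta]/\theta\to1$, and $(\hat\mu-\mu)/\hat\theta^{1/2}$ converges in law to Student's $t_{q-1}$.*
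2. *Suppose instead that $(\hat\mu-\mu,J_1-\bar J,\dots,J_q-\bar J)/E[\hat\theta]^{1/2}$ converges to a normal vector, together with its second moments. Then $(\hat\mu-\mu)/\hat\theta^{1/2}$ converges in law to $\rho\,t_{q-1}$ for some $\rho\in[0,1]$.*

**Proof** For the first part, split $h$ into its additive part and a remainder. By (2), the cross-validation estimate of the remainder has variance at most $\omega^\circ+\lambda^\circ/m=o(\theta)$. By Theorem 9, its estimator (4) has mean $o(\theta)$. Since $\hat\mu$ and the $J_k$ are linear in $h$, the remainder is negligible. Lemma 6 and the central limit theorem for the independent means $\bar\psi_k$ give the limit law. The claim on $E[\hat\theta]$ is immediate from Theorem 9.

For the second part, permute the chosen folds by bijections that preserve each $T'_s$. This permutes the $J_k$ and fixes $\hat\mu$. So the $J_k-\bar J$ are uncorrelated with $\hat\mu$, and their covariance matrix is a multiple of the centering projection. The limit is therefore $\rho\,t_{q-1}$ with $\rho^2=\lim\theta/E[\hat\theta]$, and $\rho\le1$ by Theorem 9. Q.E.D.

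Student's interval for EPE is thus asymptotically exact under approximate additivity. Under joint asymptotic normality it remains valid, with no stability condition.

## 7. Two Crossed Runs

Let $c=m/K\ge2$ be an integer, and take $q=R=K$. The examples form a $K\times K$ array of cells $T_k\cap T'_s$. The first run holds out the rows, and the second holds out the columns. A prime on a statistic indicates that the roles of the two runs are exchanged.

We first show that no sum of squares has a smaller bias than the pseudo-values.

**Theorem 11** *Let $f$ be a nonnegative quadratic form in $(\mathbf e,\mathbf e')$ that is unbiased for all additive problems. Then $E[f]\ge E[\hat\theta]$ for every problem. In particular, $f$ is conservative if $K\ge3$.*

**Proof** Split $\mathbb R^n$ into five orthogonal spaces: constants, row contrasts, column contrasts, interactions and contrasts within cells. By Lemma 1, each block of the second-moment matrix of $(\mathbf e,\mathbf e')$ is a linear combination of the five projections. Hence
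$$E[f]=\sum_{j=1}^5E[f_j(\mathbf x_j\cdot\mathbf e,\ \mathbf x_j\cdot\mathbf e')],$$
where $\mathbf x_j$ is any unit vector of the $j$-th space, and $f_j$ is a nonnegative quadratic form on $\mathbb R^2$ determined by $f$.

Take an additive problem with $\mu\ne0$ and $b_1=-Na_1\ne0$. It has $\theta=0$, so all five terms vanish. The argument of $f_j$ is a multiple, not almost surely zero, of $(K,K-1)$ for the rows, of $(K-1,K)$ for the columns, and of $(1,1)$ otherwise. This determines each $f_j$ up to a nonnegative factor.

For the rows, $f_j(y,y')$ is a multiple of $(Ky'-(K-1)y)^2$. In this design, $J_k$ is the mean of $Ke'_i-(K-1)e_i$ over $T_k$, so that square has expectation $nE[\hat\theta]$ in every problem. By symmetry, so does the corresponding square for the columns. The other three forms are multiples of $(y-y')^2$, and contribute nothing in additive problems. Unbiasedness then forces the row and column factors to sum to $1/n$. Q.E.D.

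If negative values are allowed, the instability $\lambda^\circ$ can be removed from the bias altogether. Let $\tilde\lambda_1$ be the statistic $\hat\lambda_2$ computed from $\mathbf e'$ in place of $\mathbf e$, still grouped by rows. Row contrasts are contrasts within the folds of the second run, so $E[\tilde\lambda_1]=\lambda_1$. Let $\hat\omega$ be $K/2$ times the average of $(e_i-e'_i)(e_j-e'_j)$ over pairs $i\ne j$ in a common cell. Following (2), define
$$\tilde\theta=\frac{K(\tilde\lambda_1+\tilde\lambda_1')-(K-1)(\hat\lambda_2+\hat\lambda_2')}{2n}+\hat\omega .$$

**Theorem 12** *Let $K\ge2$. For every problem,*
$$0\le E[\tilde\theta]-\theta\le\sum_r\big(\min(r,K)-1\big)\tbinom Nr\|a_r\|^2\le(K-1)\,\omega^\circ .$$
*For additive problems, $\tilde\theta=(\hat\theta+\hat\theta')/2$ almost surely. Under the conditions in part 1 of Corollary 10, now with $K\ge2$, we have $\tilde\theta>0$ with probability tending to one, and $(\hat\mu-\mu)/\tilde\theta^{1/2}$ converges in law to $t_{2K-2}$.*

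**Proof** Two examples in the cell $T_k\cap T'_s$ are independent test examples for both models. So
$$E[\hat\omega]=\tfrac K2E\big[(\mathrm{PE}(D_1)-\mathrm{PE}(D'_1))^2\big]=K\sum_r(1-\pi_r)\tbinom Nr\|a_r\|^2,$$
where $\pi_r=\binom\ell r/\binom Nr$ for $r\le N$. Here $\ell/N=1-1/K$. Thus $1-\pi_r$ is the probability that a random set of $r$ training examples meets a given fraction $1/K$ of the training set. It lies between $1/K$ and $\min(r/K,1)$. By (2), the bias of $\tilde\theta$ is $E[\hat\omega]-\omega$, and the bounds follow.

The identity $(Kx-(K-1)y)^2=Kx^2-(K-1)y^2+K(K-1)(x-y)^2$ gives
$$\hat\theta=\frac{K\tilde\lambda_1-(K-1)\hat\lambda_2}n+\sum_k(d_k-\bar d)^2 .$$
In an additive problem, $e_i-e'_i=\mathrm{PE}(D_k)-\mathrm{PE}(D'_s)$ on each cell, and the two runs have the same average PE. So $\hat\omega$ is the average of $\sum_k(d_k-\bar d)^2$ and its primed version. This proves the second claim.

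Finally, $\tilde\theta$ is a fixed quadratic form in the cell means of $\mathbf e-\mu\mathbf 1$ and $\mathbf e'-\mu\mathbf 1$, minus $K/(2c)$ times the average within-cell sample variance of $\mathbf e-\mathbf e'$. The subtracted term has mean at most $2K\lambda^\circ/c=o(\theta)$. The nonadditive part of each cell mean has variance $\omega^\circ+\lambda^\circ/c=o(\theta)$. We may therefore assume additivity. By Lemma 6, $n\tilde\theta$ is then the pooled mean square of the $2K-2$ row and column contrasts of $\psi$. The central limit theorem for the cell means gives the limit. Q.E.D.

The remaining bias is nearly unavoidable. Consider a problem whose only kernel is $a_2$, with $\|a_2\|=1$. The bias of $\tilde\theta$ is $(K-1)\binom N2-K\binom\ell2=N\ell/2$. Compare it with a problem whose only kernels have
$$\|a_1\|^2=\tfrac12(M+\ell-1),\qquad \|a_N\|^2=\tfrac12(N-M)(N-\ell).$$
The only overlaps are $M$, $\ell$ and $N$. By Lemma 1, every covariance in the second problem exceeds its counterpart in the first by $M\ell/2$, and so does $\theta$. A quadratic estimator that is unchanged by adding a constant to all errors has the same mean in both problems. If it is conservative, its bias in the first is therefore at least $M\ell/2$, which is $\frac{K-2}{K-1}$ times that of $\tilde\theta$.

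## 8. Examples

The following examples are computed from the formulas above.

**Example 1** *A classifier whose errors look uncorrelated.*

Let $z$ be uniform on $[0,1]$, let all labels be zero, and put $b(z)=1_{z<1/2}-\frac12$. The classifier predicts one below the threshold $\xi=\frac12+\frac2m\sum_{j\in D}b(z_j)$. Its misclassification loss is $\xi+b(z)$ plus a remainder.

Given $D$, the remainder has variance at most $|\xi-\frac12|$. It has mean zero unless $\xi\notin[0,1]$, an exponentially rare event for fixed $K$. So its $\lambda_1$ and $n\omega$ tend to zero, and by (2) so do its other eigenvalues. By (3), the eigenvalues for the classifier tend to $\frac14,\frac14,\frac14(2K-1)^2$.

**Example 2** *A comparison that is far from additive.*

Let $z$ be standard normal. Compare the training mean $\bar z$ with the true mean under quadratic loss, so that $h=\bar z^2-2z\bar z$. The first order is negligible, while $a_2=2zz'/N^2$ and $b_2=-2zz'/N$. For $K=10$, Corollary 2 gives $N\lambda_1=4$, $N^2\omega\to2$, $N^2\gamma\to-124/81$ and $N^2\theta\to109/45$.

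The table gives the limiting ratio of each estimator's mean to $\theta$, for $K=q=10$ and $w=10/19$.

| | Naive $\hat\lambda_1/n$ | $\hat\theta_w$, 10 fits | $\hat\theta$, 11 fits | $\hat\theta$, 20 fits | $\tilde\theta$, 20 fits |
|---|---|---|---|---|---|
| Independent errors | 1 | 361 | 1 | 1 | 1 |
| Example 1 | 1/361 | 1 | 1 | 1 | 1 |
| Example 2 | 1.49 | 561 | 278 | 40 | 1.74 |

Near additivity, one extra fit is enough. Far from it, the pseudo-values can be very conservative, and $\tilde\theta$ has a much smaller bias.

## 9. Special Cases

### 9.1 Two-Fold Cross-Validation

Theorem 9 fails for $K=2$. Here $M=0$ and $c=m/2$. For a symmetric kernel $b_2=-a_2$ of norm one, (5) equals $1-m<0$. Theorem 12 still applies.

### 9.2 Leave-One-Out Cross-Validation

For $m=1$, the price of a conservative estimator is infinite. Take standard normal examples and $h(D;z)=z+t\,(z+\sum_{j\in D}z_j)$ with $t>0$. The errors are distributed as independent standard normals plus an independent common Gaussian shift, and $\theta\to\infty$ with $t$. As in Theorem 5, every conservative estimator then has unbounded expectation over independent $\mathcal N(\mu,1)$ errors. No further training set of size $n-1$ is available.

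### 9.3 Repeated Cross-Validation and Random Splits

Let $\hat\mu$ be the average of the hold-out means $\bar e_1,\dots,\bar e_B$ on any given test sets of size $m$, each model being trained on the complement. Then
$$\mathrm{Var}[\hat\mu]=\omega+\frac{\lambda_1}m-E\Big[\frac1B\sum_j(\bar e_j-\hat\mu)^2\Big].$$
The last two terms have unbiased estimators. Suppose that two test sets share $c$ examples, with $2\le c<m$. Form $\hat\omega$ on these examples, with $N/(2(m-c))$ in place of $K/2$. The proof of Theorem 12 gives $E[\hat\omega]\ge\omega$, with equality if $\omega^\circ=0$. Such designs therefore have a conservative variance estimator that needs no extra fit.

## 10. Conclusions

The eigenvalue of cross-validation errors that cannot be estimated is bounded by the two that can. This yields the best conservative estimators based on a single run, at the price of a factor $2K-1$ in standard error. Overlapping test sets keep the guarantee for all problems and remove the price for additive ones. With two crossed runs, only the nonadditive variation of the prediction error is overcounted.

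The universal guarantees concern expectations. The coverage statements need the conditions of Corollary 10, and Luo and Barber (2024) explain why useful inference on EPE requires some assumption. We have not studied the variability of $\tilde\theta$ far from additivity, or the behavior of these estimators on real data.

## References

M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. arXiv:2007.12671, 2020.

Y. Bengio and Y. Grandvalet. No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research*, 5:1089–1105, 2004.

H. Du, Z. Liu, X. Li, and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.

B. Efron and C. Stein. The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596, 1981.

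M. Fuchs, R. Hornung, R. De Bin, and A.-L. Boulesteix. A U-statistic estimator for the variance of resampling-based error estimators. arXiv:1310.8203, 2013.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325, 1948.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

C. Nadeau and Y. Bengio. Inference for the generalization error. *Machine Learning*, 52(3):239–281, 2003.

N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

*One More Fit Can Eliminate Variance Overestimation in Cross-Validated Model Comparison.* arXiv:2612.43100, 2026.

E. Pintelas. The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595, 2026.
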